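# An illumination problem: global approximation of the optimal cone of light over separable convex regions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be a noncollinear set of $m$ rational points in $\mathbb R^n$, and let $Z$ be a region not intersecting the convex hull of $A$. We seek the narrowest revolution cone that has its apex in $Z$ and contains $A$. The region is a box cut by a fixed number of separable convex piecewise polynomial inequalities, with a known strictly feasible point. We show that the sine of the half-aperture can be globally minimized within a factor $1+\varepsilon$ in deterministic time $(mn)^{O(1/\varepsilon^2)}$ times a polynomial in the input size. Already for boxes, the problem is NP-hard and, under the Gap Exponential Time Hypothesis, the order $1/\varepsilon^2$ of the exponent is optimal.

**Keywords** Illumination problem · Revolution cone · Max–min problem · Approximation scheme · Pipage rounding

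## 1 Introduction

A conic light beam with apex $z\in\mathbb R^n$, unit axis $y$ and sharpness coefficient $s\in[0,1]$ is the set
$$C(z,y,s):=\{x\in\mathbb R^n: s\|x-z\|\le\langle y,x-z\rangle\}.$$
Its aperture angle is $2\arccos s$. Given a sample $A=\{a_1,\dots,a_m\}$ and a compact set $Z$ not intersecting $P:=\operatorname{co}A$, Astorino, Gaudioso and Seeger [4] ask for the largest sharpness $s_*$ of a beam that has its apex in $Z$ and contains $A$. Their Theorem 2.12 shows that the best sharpness at a prescribed apex $z\notin P$ is
$$\Phi(z)=\min_{\lambda\in\Lambda_m}\Big\|\sum_{i=1}^m\lambda_i\mathbf c_i(z)\Big\|,\qquad \mathbf c_i(z):=\frac{a_i-z}{\|a_i-z\|},\tag{1}$$
where $\Lambda_m$ is the standard simplex. Hence
$$s_*=\max_{z\in Z}\Phi(z).\tag{2}$$
Problem (1) is convex, but (2) is not. In [4] it is treated by a local bundle method, or by sampling when $Z$ is a curve.

Exact algorithms for aperture problems are known for convex polygons [8] and for certain three-dimensional configurations [18]. The case of a fixed apex is studied in [7, 15, 19], and a variant allowing unlit points in [5]. In high dimension, the nearest relative of (2) is the smallest enclosing cylinder problem, which is NP-hard [16] and admits approximation schemes [12, 19]. Those schemes involve no constraint set. We know of no earlier approximation scheme for (2) in variable dimension, even when $Z$ is a box, as in the experiments of [4].

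We measure a beam by the sine of its half-aperture and write
$$\sigma(z):=[1-\Phi(z)^2]^{1/2},\qquad \sigma_*:=[1-s_*^2]^{1/2}.$$
A relative error in $\sigma$ remains informative for very narrow beams, unlike a relative error in $\Phi$. There are two main results.

- Suppose that $A$ is not on a line and that $Z$ is a box cut by a fixed number of separable convex constraints (Definition 3.1). Theorem 3.4 replaces $Z$ in (2) by a finite subset, computable in polynomial time for each fixed $\varepsilon$, at the cost of a factor $1+\varepsilon$ in $\sigma$. The exponent of the running time is $O(1/\varepsilon^2)$, whatever the dimension.
- Theorem 4.1 shows that the problem is NP-hard for boxes and for axis-parallel ellipsoids. Under Gap-ETH, the exponent cannot be lowered to $o(1/\varepsilon^2)$ for either class.

Section 2 contains the underlying geometric estimate, which does not depend on $Z$. Section 3 is devoted to the algorithm and Section 4 to the lower bounds.

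## 2 Theoretical aspects of the aperture function

### 2.1 Preliminary material

Put $\gamma_{ij}(z):=\langle\mathbf c_i(z),\mathbf c_j(z)\rangle$. Since the $\mathbf c_i(z)$ are unit vectors, (1) gives
$$\sigma(z)^2=\max_{\lambda\in\Lambda_m}\sum_{i,j}\lambda_i\lambda_j\,(1-\gamma_{ij}(z))=\max_{\lambda\in\Lambda_m}\sum_i\lambda_i\Big\|\mathbf c_i(z)-\sum_j\lambda_j\mathbf c_j(z)\Big\|^2.\tag{3}$$
We use the exterior product, with
$$\langle a\wedge b,\,x\wedge y\rangle=\langle a,x\rangle\langle b,y\rangle-\langle a,y\rangle\langle b,x\rangle.$$
Taking $\lambda_i=\lambda_j=1/2$ in (3) and using $1-\gamma^2\le2(1-\gamma)$, one gets
$$1-\gamma_{ij}(z)\le2\sigma(z)^2,\qquad \|(a_i-z)\wedge(a_j-z)\|\le2\sigma(z)\,\|a_i-z\|\,\|a_j-z\|.\tag{4}$$

The following lemma is the classical perceptron argument [17]. Enumerating a net of this kind and solving one subproblem per net point is also a known strategy; see for instance [2].

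**Lemma 2.1** *Let $B$ be a subset of the unit ball, let $\delta,\rho>0$, and let $\|x\|\le\rho$. There is a vector $w$, equal to $\delta\rho$ times a sum of at most $\delta^{-2}$ elements of $\pm B$, such that $|\langle b,x-w\rangle|\le\delta\rho$ for all $b\in B$.*

*Proof* Start with $w=0$. If $\langle b,x-w\rangle>\delta\rho$ for some $b\in\pm B$, add $\delta\rho b$ to $w$. Each such step lowers $\|x-w\|^2$ by more than $\delta^2\rho^2$. □

### 2.2 A relative stability estimate

Assume that $A$ has at least two points, and fix $\bar z\notin P$. Place the origin at a sample point nearest to $\bar z$. Let $u$ be the unit vector pointing to a sample point of largest norm. A reference line through a far pair of points is customary in cylinder fitting [12, 19]. Write
$$x':=x-\langle u,x\rangle u,\qquad d:=\|\bar z\|,\qquad\bar\sigma:=\sigma(\bar z),\qquad\beta:=\|\bar z'\|+\bar\sigma d\le2d.$$

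The next theorem shows that at most $m+1$ linear forms and one norm control $\sigma$ up to a relative error. The point $z'$ need not be close to $\bar z'$.

**Theorem 2.2** *There are absolute constants $\delta_0,C>0$ with the following property. If $0<\delta\le\delta_0$ and $z\notin P$ satisfies*
$$|\langle u,z-\bar z\rangle|\le\delta d,\tag{5}$$
$$|\langle a_i',z-\bar z\rangle|\le\delta\beta\|a_i'\|\quad\text{for all } i,\tag{6}$$
$$\|\bar z'\|^2-\delta d^2\le\|z'\|^2\le\|\bar z'\|^2+\delta\beta^2,\tag{7}$$
*then $\sigma(z)\le(1+C\delta)\,\sigma(\bar z)$.*

*Proof* Put $d_i:=\|a_i-\bar z\|$. By the choice of the origin, $d\le d_i$ and $\|a_i\|\le2d_i$. We first prove
$$\|a_i\|\,\beta\le8\bar\sigma\,d\,d_i,\qquad\|a_i'\|\le8\bar\sigma d_i.\tag{8}$$
Since $0\in A$, (4) gives $\|a_i\wedge\bar z\|\le2\bar\sigma d\,d_i$. For the sample point $a_k$ that defines $u$, this implies
$$\|a_k\|\,\|\bar z'\|\le2\bar\sigma d\,(\|a_k\|+d).$$
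Multiplying by $\|a_i\|/\|a_k\|\le1$, one obtains
$$\|a_i\|\,\|\bar z'\|\le2\bar\sigma d\,(\|a_i\|+d)\le6\bar\sigma d\,d_i,$$
and the first inequality in (8) follows. The component of $a_i$ orthogonal to $\bar z$ has norm at most $2\bar\sigma d_i$. Hence
$$\|a_i'\|\le2\bar\sigma d_i+\|a_i\|\,\|\bar z'\|/d\le8\bar\sigma d_i.$$

Fix $i,j$ and put $H:=\bar\sigma d_id_j$. By (8),
$$d_i\|a_j'\|,\quad d_j\|a_i'\|,\quad\|a_i'\|\|a_j'\|,\quad(\|a_i\|+\|a_j\|)\beta\quad\text{are all }O(H).\tag{9}$$
Let $W(z):=\|(a_i-z)\wedge(a_j-z)\|^2$, $\alpha_i:=\langle u,a_i\rangle$ and $t:=\langle u,z\rangle$. Separating the part of the exterior product that contains $u$ gives
$$W(z)=\big\|(\alpha_i-t)a_j'-(\alpha_j-t)a_i'+(\alpha_j-\alpha_i)z'\big\|^2+\big\|a_i'\wedge a_j'+(a_j'-a_i')\wedge z'\big\|^2.$$
After expansion, the apex enters only through three kinds of factors, with $l\in\{i,j\}$. When $\bar z$ is replaced by $z$, they behave as follows.

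- The factor $\alpha_l-t$ is $O(d_l)$ and changes by at most $\delta d_l$.
- The factor $\langle a_l',z'\rangle$ is $O(\beta\|a_l'\|)$ and changes by at most $\delta\beta\|a_l'\|$.
- The factor $\|z'\|^2$ increases by at most $\delta\beta^2$. It occurs only with the nonnegative constant coefficient $\|a_j-a_i\|^2$.

In every term not containing $\|z'\|^2$, the product of the bounds on the factors is $O(H^2)$ by (9). Also, $\|a_j-a_i\|^2\beta^2=O(H^2)$. Consequently,
$$W(z)\le W(\bar z)+O(\delta)\,\bar\sigma^2d_i^2d_j^2.\tag{10}$$

Conditions (5)–(7) also give $|\langle a_i,z-\bar z\rangle|\le3\delta d\|a_i\|$ and $\|z\|^2=d^2+O(\delta d^2)$. Thus
$$\langle a_i-z,a_j-z\rangle=\langle a_i-\bar z,a_j-\bar z\rangle+O(\delta d_id_j),$$
including when $i=j$. It follows that
$$\|a_i-z\|=(1+O(\delta))d_i,\qquad\gamma_{ij}(z)=\gamma_{ij}(\bar z)+O(\delta).\tag{11}$$

We claim that
$$1-\gamma_{ij}(z)\le1-\gamma_{ij}(\bar z)+O(\delta\bar\sigma^2).\tag{12}$$
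For $\bar\sigma\ge1/2$ this is contained in (11). For $\bar\sigma<1/2$, (4) gives $\gamma_{ij}(\bar z)\ge1/2$. Substituting (10) and (11) in the identity
$$1-\gamma_{ij}(z)=\frac{W(z)}{\|a_i-z\|^2\,\|a_j-z\|^2\,(1+\gamma_{ij}(z))}$$
yields
$$1-\gamma_{ij}(z)\le(1+O(\delta))(1-\gamma_{ij}(\bar z))+O(\delta\bar\sigma^2),$$
and (12) follows from (4). Inserting (12) in (3) completes the proof. □

## 3 Global resolution of the illumination problem

### 3.1 Separable regions

**Definition 3.1** An *$r$-separable body* is a set
$$Z=\Big\{z\in J_1\times\dots\times J_n:\ \sum_{j=1}^n\varphi_{hj}(z_j)\le0\ \text{ for }h=1,\dots,r\Big\},$$
where each $J_j$ is a compact interval and each $\varphi_{hj}$ is continuous, convex and piecewise polynomial on $J_j$. Endpoints, breakpoints and coefficients are rational and are listed in full. The description includes a rational point $z^\circ$ that is interior to the box and satisfies the $r$ inequalities strictly.

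Boxes correspond to $r=0$. Balls, axis-parallel ellipsoids and the standard cross-polytope correspond to $r=1$. Each additional linear inequality raises $r$ by one.

Throughout this section $r$ is fixed, and implicit constants may depend on it. The sample is rational, and $L$ denotes the bit size of $(A,Z)$.

We use two consequences of the ellipsoid method [11, Chaps. 4 and 6].

- **(E1)** Consider a convex body with a membership test and known inner and outer balls. An efficiently computable convex Lipschitz function can be minimized over it, to any accuracy, in time polynomial in the size of the data and the number of digits required. A small move toward the center of the inner ball makes the output exactly feasible.
- **(E2)** Consider a rational linear program with polynomially many rows, entries of polynomial bit size, and a feasible dual. If the dual has a polynomial-time separation algorithm, then one can detect primal infeasibility, or find optimal primal and dual solutions, in polynomial time. The primal solution has polynomial support.

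**Lemma 3.2** *Suppose that $A$ is not on a line and that $Z$ is an $r$-separable body not intersecting $P$. One can compute an integer $R\le2^{L^{O(1)}}$ such that $Z$ contains the ball of radius $1/R$ about $z^\circ$ and*
$$1/R\le\|a_i-z\|\le R,\qquad\sigma(z)\ge1/R\qquad\text{for all }z\in Z\text{ and all }i.$$

*Proof* The upper bound on distances is clear. On the box, the constraint functions have Lipschitz constants $2^{L^{O(1)}}$. Their slacks at $z^\circ$ are positive rationals of polynomial size, which gives the inner ball. Likewise, each $a_i$ violates a box constraint or a separable constraint by a rational of polynomial size. This gives the lower bound on distances.

Finally, take three noncollinear sample points $a,b,c$. The nonzero rational bivector $(b-a)\wedge(c-a)$ equals
$$(a-z)\wedge(b-z)+(b-z)\wedge(c-z)+(c-z)\wedge(a-z).$$
By (4), its norm is at most $6\sigma(z)\max_i\|a_i-z\|^2$. □

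### 3.2 Finding a feasible point near a sphere

The only nonconvex requirement in (5)–(7) is the lower bound on $\|z'\|$. The next proposition deals with it.

Its proof adapts two known ideas. The first is the duality between spread measures and fractional covers [21]. The second is pipage rounding [1], guided by a concave pessimistic estimator [13]. A general randomized method for combining linear constraints with concentration is given in [6].

**Proposition 3.3** *Let $Z$ be an $r$-separable body and $B$ a nonempty set of $M$ rational vectors of norm at most $1$. Let $z_0,w_0\in\mathbb Q^n$, let $\rho>0$ be rational, and let $1/\delta\ge4$ be an integer. There is a deterministic algorithm that returns a point of $Z$ or reports failure, in time $(n+M)^{O(1/\delta^2)}$ times a polynomial in the size of these data. If some $\bar z\in Z$ satisfies*
$$\big|\|\bar z-z_0\|-\rho\big|\le\delta\rho,\qquad|\langle b,\bar z-w_0\rangle|\le\delta\rho\quad\text{for all }b\in B,\tag{13}$$
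*then the algorithm returns a point of $Z$ satisfying (13) with $O(\delta)$ in place of $\delta$.*

*Proof* After a translation and a dilation, $z_0=0$ and $\rho=1$. Let $B^+$ consist of $\pm B$ and the signed coordinate vectors $\pm e_j$. Set
$$q:=\Big\lceil\sqrt{\log_2|B^+|}\,\Big\rceil,\qquad\eta:=\delta/q,\qquad K:=4/\eta^2.$$

*Part 1: a family of linear programs.* As in Lemma 3.2, $Z$ has inner and outer balls whose radii have polynomial bit size. By convexity, there is a computable mesh $g>0$ of polynomial bit size such that every point of $Z$ lies within $\delta$ of $Z\cap g\mathbb Z^n$. Let $v$ be such an approximation of $\bar z$. Then
$$v_j\in V_j:=g\mathbb Z\cap J_j\cap[-2,2].$$

Define the level of a real number $t$ by $\operatorname{lev}(t):=\operatorname{sign}(t)\lfloor|t|/\eta\rfloor$. An *item* is a pair $\iota=(j,k)$, where $1\le j\le n$ and $k$ is an integer with $0<|k|\le2/\eta$. Its weight is $\omega(\iota):=k^2$, and the weight of a set of items is the sum of their weights. The set
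$$S_v:=\{(j,\operatorname{lev}(v_j)):\operatorname{lev}(v_j)\ne0\}$$
satisfies $|S_v|\le\omega(S_v)\le\|v\|^2/\eta^2\le K$.

Consider families $\mu=(\mu_1,\dots,\mu_n)$, where $\mu_j$ is a probability distribution on $V_j$. Let $X_j$ have law $\mu_j$, and put $\mu(\iota):=\Pr[\operatorname{lev}(X_j)=k]$ for $\iota=(j,k)$. For a set $S$ of items, let $\Pi(S)$ be the polytope of families satisfying
$$\sum_j\mathbb E\,\varphi_{hj}(X_j)\le0\quad(h\le r),\qquad\Big|\sum_j\mathbb EX_j^2-1\Big|\le5\delta,\tag{14}$$
$$|\langle b,\mathbb EX-w_0\rangle|\le2\delta\quad(b\in B),\qquad\mu(\iota)=1\quad(\iota\in S).\tag{15}$$
If $S\subseteq S_v$, the family of Dirac masses at the $v_j$ belongs to $\Pi(S)$. Define
$$\tau(S):=\min\{\tau\ge0:\ \mu\in\Pi(S),\ 2^{\omega(\iota)}\mu(\iota)\le\tau\ \text{ for all }\iota\notin S\}.$$

This linear program has polynomially many rows. For fixed $j$ and a fixed level, the reduced cost of the variable $\mu_j(\{t\})$ is a piecewise polynomial function of $t$. One minimizes it over the grid by isolating the critical points of each piece, and testing the grid points next to them and next to the endpoints. Thus (E2) applies.

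If $1<\tau(S)<\infty$, the dual solution provides a probability vector $\pi^S$ on the items outside $S$ such that
$$\sum_{\iota\notin S}\pi^S_\iota\,2^{\omega(\iota)}\mu(\iota)\ge1\quad\text{for all }\mu\in\Pi(S).$$
When $S\subseteq S_v$, one may insert the Dirac family and obtain
$$\sum_{\iota\in S_v\setminus S}\pi^S_\iota\,2^{\omega(\iota)}\ge1.\tag{16}$$

*Part 2: finding $S$ with $\tau(S)\le1$.* Generation $0$ consists of the empty set, with mass $p(\emptyset)=1$. For $i=0,\dots,K$, process each set $S$ of generation $i$:

- If $\Pi(S)$ is empty, drop $S$.
- If $\tau(S)\le1$, stop.
- Otherwise, send the mass $p(S)\pi^S_\iota$ to $S\cup\{\iota\}$ for each $\iota\notin S$.

Add up the masses received by each set, and discard the sets of mass less than $8^{-K}$. The remaining sets form generation $i+1$. If the search never stops, report failure.

Each generation has total mass at most $1$, so it has at most $8^K=(n+M)^{O(1/\delta^2)}$ members. The product of the denominators of all the vectors $\pi^S$ is a common denominator for the masses. Hence the arithmetic also fits within the stated time.

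Suppose that the search fails although $\bar z$ exists. Let $\Theta_i$ be the sum of $p(S)2^{\omega(S)}$ over the members $S\subseteq S_v$ of generation $i$. Then $\Theta_0=1$, and by (16) the transfer of mass does not decrease this sum.

Discarding a subset of $S_v$ costs at most $8^{-K}2^K$. There are at most $2^K$ such subsets, and each can occur in only one generation. Therefore
$$\Theta_{K+1}\ge1-2^{-K}>0.$$
This is impossible, because $S_v$ has no subset with $K+1$ elements.

*Part 3: rounding.* We now have a family $\mu\in\Pi(S)$ with polynomially many atoms and with $\mu(\iota)\le2^{-\omega(\iota)}$ for all $\iota\notin S$. Put $x:=\mathbb EX$. This vector stays fixed while $\mu$ is modified below.

If the index $j$ occurs in $S$, then $X_j$ lies in an interval of length $\eta$. Otherwise,
$$\Pr[|X_j|\ge k\eta]\le4\cdot2^{-k^2}\quad\text{for all integers }k\ge1.$$
In both cases, the standard passage from subgaussian tails to moment generating functions [22, Sects. 2.5–2.6] gives
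$$\mathbb E\exp(t(X_j-x_j))\le\exp(O(t^2\eta^2))\quad\text{for all real }t.$$
Put $\theta:=q/\eta$ and
$$\Psi(\mu):=\sum_{b\in B^+}\ \prod_{j=1}^n\Big(\mathbb E\exp\big(\theta b_j(X_j-x_j)\big)\Big)^{1/(r+2)}.$$
Initially, $\Psi(\mu)\le|B^+|\exp(O(\theta^2\eta^2))=\exp(O(q^2))$.

Suppose that at least $r+2$ of the $\mu_j$ are not Dirac masses. Select $r+2$ of them, and two atoms in each. Transferring mass within these pairs gives $r+2$ degrees of freedom. Hence some nonzero transfer direction preserves all the $r+1$ sums in (14).

The transfers in this direction that keep all masses nonnegative form a compact segment. Along it, each summand of $\Psi$ is a constant times the geometric mean of $r+2$ positive affine functions. So $\Psi$ is concave on the segment, and at one of the endpoints it is no larger than before. Moving to that endpoint removes an atom. Repeat until at most $r+1$ of the $\mu_j$ are not Dirac masses.

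This takes polynomial time. Each direction can be taken to be an integer vector of polynomial size, and a step multiplies the common denominator of the masses by one of its entries. The two endpoints need only be compared with inverse polynomial relative accuracy, which costs a constant factor in $\Psi$ overall. At the end, therefore,
$$\Psi(\mu)\le\exp(O(q^2)).\tag{17}$$

Return the mean $z$ of the final family. Jensen's inequality and (14) give $z\in Z$. Jensen's inequality and (17) give
$$\exp\big(\theta\langle b,z-x\rangle/(r+2)\big)\le\exp(O(q^2))\quad\text{for all }b\in B^+.$$
Since $q^2/\theta=\delta$, one has $|\langle b,z-x\rangle|=O(\delta)$. The initial family satisfied (15), so $|\langle b,z-w_0\rangle|=O(\delta)$ for all $b\in B$.

It remains to estimate $\|z\|$. The terms $b=\pm e_j$ in (17) give
$$\mathbb E\cosh(\theta(X_j-x_j))\le\exp(O(q^2)).$$
Since $t\mapsto\cosh(\theta\sqrt t)$ is convex, this yields $\operatorname{Var}X_j\le\mathbb E(X_j-x_j)^2=O(\delta^2)$. At most $r+1$ variances are nonzero, so
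$$\|z\|^2=\sum_j\mathbb EX_j^2-\sum_j\operatorname{Var}X_j=1+O(\delta).\qquad□$$

### 3.3 A finite max–min formulation

**Theorem 3.4** *Fix $r\ge0$. Let $A\subseteq\mathbb Q^n$ be a sample of $m$ points not on a line, let $Z$ be an $r$-separable body not intersecting $P$, and let $0<\varepsilon\le1$. In deterministic time*
$$(mn)^{O(1/\varepsilon^2)}\,L^{O(1)}$$
*one can compute a set $Z_\varepsilon\subseteq Z$ of at most $m^{O(1/\varepsilon^2)}L^{O(1)}$ rational points such that*
$$s_\varepsilon:=\max_{z\in Z_\varepsilon}\ \min_{\lambda\in\Lambda_m}\Big\|\sum_{i=1}^m\lambda_i\mathbf c_i(z)\Big\|$$
*satisfies*
$$1-s_*^2\le1-s_\varepsilon^2\le(1+\varepsilon)^2(1-s_*^2).$$
*Within the same time one finds an apex $z\in Z$ with $\sigma(z)\le(1+\varepsilon)\sigma_*$.*

*Proof* Let $R$ be as in Lemma 3.2. Take $\delta:=1/\lceil C_1/\varepsilon\rceil$, where $C_1$ is a sufficiently large constant, and put $\rho_0:=\delta/R^2$. The algorithm runs through all the choices in Steps 1 and 2.

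- *Step 1.* Choose a sample point as origin, and define $u$ and $x\mapsto x'$ as in Sect. 2.2. Rescale the nonzero vectors $a_i'$ to rational vectors with norms in $[1/2,1]$, and call the resulting set $B$. Let $u_0$ be a rational vector parallel to $u$ with norm in $[1/2,1]$.
- *Step 2.* Choose
  - a power of two $D\in[1/R,2R]$;
  - an integer multiple $z_0$ of $\delta^2Du_0$ with $\|z_0\|\le2D$;
  - a number $\rho=\rho_0(1+\delta)^k\le2R$, with $k\ge0$ an integer;
  - a vector $w$ equal to $\delta\rho$ times a sum of at most $\delta^{-2}$ elements of $\pm B$.
- *Step 3.* If $\rho^2\le\delta D^2$, use (E1) to minimize over $Z$, with additive error at most $1$, the convex function
$$f(z):=\max\Big\{\frac{|\langle u,z-z_0\rangle|}{\delta D},\ \frac{\|z'\|-\rho}{\delta\rho},\ \max_{b\in B}\frac{|\langle b,z-w\rangle|}{\delta\rho}\Big\}.$$
If $\rho^2>\delta D^2$, apply Proposition 3.3 with center $z_0$, radius $\rho$, the point $w_0:=z_0+w$ and the vectors $B\cup\{u_0\}$. In either case, add any point returned to $Z_\varepsilon$.

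There are $m^{O(1/\delta^2)}L^{O(1)}$ choices, which gives the bounds on time and cardinality.

Let $\bar z$ solve (2), and use the notation of Sect. 2.2. Consider the run in which the origin is a sample point nearest to $\bar z$, the number $\rho$ is the least admissible value that is at least $\|\bar z'\|$, and
$$d\le D\le2d,\qquad|\langle u,\bar z-z_0\rangle|\le\delta^2D,\qquad|\langle b,\bar z-w\rangle|\le\delta\rho\quad(b\in B).$$
A suitable $w$ exists by Lemma 2.1 applied to $\bar z'$.

Either $\rho=\rho_0\le\delta\bar\sigma d\le\delta\beta$, or $\rho\le(1+\delta)\|\bar z'\|$. In both cases,
$$\rho\le2\beta\le4d,\qquad\|\bar z'\|^2\le\rho^2\le\|\bar z'\|^2+3\delta\beta^2.\tag{18}$$
We check that this run returns a point $z$ satisfying (5)–(7) with $O(\delta)$ in place of $\delta$.

Suppose first that $\rho^2\le\delta D^2$. Then $f(\bar z)\le1$, so $f(z)\le2$. Together with (18), this gives (5), (6) and the upper bound in (7). The lower bound in (7) is automatic, because $\|\bar z'\|^2\le\rho^2\le4\delta d^2$.

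Suppose now that $\rho^2>\delta D^2$. Then $\rho>\delta D\ge\rho_0$, and therefore
$$\rho/(1+\delta)\le\|\bar z'\|\le\rho,\qquad|\langle u,\bar z-z_0\rangle|\le\delta\rho.$$
Since $z_0$ is orthogonal to $B$ and $w$ is orthogonal to $u_0$, the point $\bar z$ satisfies (13). Proposition 3.3 returns $z\in Z$ with
$$\|z-z_0\|=(1+O(\delta))\rho,\qquad|\langle u,z-z_0\rangle|=O(\delta\rho),\qquad|\langle b,z-w\rangle|=O(\delta\rho)\quad(b\in B).$$
In particular $\|z'\|^2=(1+O(\delta))\rho^2$, and (5)–(7) follow from (18).

Theorem 2.2 now gives $\sigma(z)\le(1+O(\delta))\sigma_*$. Since $\sigma\ge1/R$ on $Z$, the convex problem (1) lets one evaluate $\sigma$ at each point of $Z_\varepsilon$ with relative error $\delta$ in polynomial time. Select the point with the least computed value. For $C_1$ large, the total loss is at most a factor $1+\varepsilon$. □

Once the apex is known, the optimal axis is obtained by normalizing the least-norm vector in (1), as in [4, Sect. 2.3].

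We next translate the guarantee to the aperture angle $\vartheta(z):=2\arccos\Phi(z)$, whose minimum over $Z$ is denoted by $\vartheta_*$.

**Corollary 3.5** *Under the hypotheses of Theorem 3.4, an apex $z\in Z$ with $\vartheta(z)\le(1+\varepsilon)\vartheta_*$ can be found in time $(mn)^{O(1/\varepsilon^4)}L^{O(1)}$. If $s_*$ is at least a fixed positive constant, then time $(mn)^{O(1/\varepsilon^2)}L^{O(1)}$ suffices.*

*Proof* Suppose that $z\in Z$ and $\sigma(z)\le(1+t)\sigma_*$ with $t\le1$. Put $\psi:=\vartheta(z)/2$ and $\psi_*:=\vartheta_*/2$. Then
$$\sin(\psi-\psi_*)\sin(\psi+\psi_*)=\sigma(z)^2-\sigma_*^2\le3t\sigma_*^2.$$
The factor $\sin(\psi+\psi_*)$ is at least $\sin(\psi-\psi_*)$ and at least $\sigma_*s_*$. Hence
$$\psi-\psi_*\le\frac\pi2\,\psi_*\min\{\sqrt{3t},\ 3t/s_*\}.$$
Take $t$ of order $\varepsilon^2$ in the first case and of order $\varepsilon$ in the second. □

## 4 Lower bounds for the illumination problem

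Fix an integer $\Delta\ge1$ and a constant $\gamma>0$. Consider Boolean formulas in $\nu$ variables, with three literals per clause (repetitions allowed) and at most $\Delta$ occurrences of each variable. The *gap problem* is to distinguish the satisfiable formulas from those for which every assignment violates at least $\gamma\nu$ clauses.

For suitable constants this problem is NP-hard [3, 20]. The Gap Exponential Time Hypothesis (Gap-ETH) [10, 14] asserts that, for suitable $\Delta,\gamma$ and some $\alpha>0$, it cannot be solved in time $O(2^{\alpha\nu})$. The bound on occurrences comes from the linear-size reduction in [20]. Only the version for deterministic algorithms is needed here.

**Theorem 4.1** *Consider the task of finding $z\in Z$ with $\sigma(z)\le(1+\varepsilon)\sigma_*$ under the hypotheses of Theorem 3.4. Restrict $Z$ to be a box, or else to be an axis-parallel ellipsoid. In either case:*

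(a) *There is a constant $\kappa>0$ such that the task is NP-hard for $\varepsilon=\kappa/\sqrt n$.*

(b) *Under Gap-ETH, no deterministic algorithm performs the task in time $T(\varepsilon)\,L^{o(1/\varepsilon^2)}$, whatever the function $T$.*

*Both statements remain true for the aperture angle in place of $\sigma$, even on instances with $s_*\ge1/2$.*

*Proof* We use the usual device of splitting a formula into groups and enumerating within each group. By adding unused variables, assume that $\nu=p^2q^2$ with positive integers $p,q$. Put $\varepsilon:=\kappa/p$, where $\kappa$ is a small rational constant. Implicit constants may depend on $\Delta$.

*A system of inequalities.* Split the variables into $p^2$ blocks of size $q^2$, and the clauses into $p^2$ groups of size at most $\Delta q^2$. Encode truth values by $\pm1$. For a clause $C$, let $\ell_C(\xi)$ be the sum of its three signed variables. A sign vector satisfies $C$ exactly when $\ell_C\ge-1$, and otherwise $\ell_C=-3$.

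Consider the following inequalities in $\xi\in\mathbb R^\nu$:

1. $\langle g,\xi\rangle\le\|g\|_1$, for each integer vector $g$ supported on one block with $\|g\|\le2q$;
2. $-\sum_{C\in U}\ell_C(\xi)\le|U|$, for each subset $U$ of one group.

Every satisfying assignment obeys them all. The vectors in the first family have $\|g\|_1\le2q^2$, so there are $p^22^{O(q^2)}$ inequalities in total. Each has the form $\langle g,\xi\rangle\le h$ with $\|g\|\le2\Delta q$ and $0\le h\le2\Delta q^2$. Normalize it by setting
$$x:=\frac{\xi}{pq},\qquad b:=\frac g{2\Delta q},\qquad\tilde h:=\frac h{2\Delta pq^2}.$$
Then $\|b\|\le1$, $0\le\tilde h\le1$, and
$$\langle g,\xi\rangle-h=2\Delta pq^2\,(\langle b,x\rangle-\tilde h).\tag{19}$$

*The illumination instance.* Let $n:=\nu+2$. With each inequality associate a vector $v=(-b,\,2+\tilde h,\,*)$, where the last coordinate is a rational chosen so that $16\le\|v\|^2\le16+\varepsilon$. Add a rational vector $v_0=(0,0,*)$ with $14\le\|v_0\|^2\le14+\varepsilon$. Let $V$ be the set of all these vectors, and put
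$$A:=\{\pm\varepsilon v:v\in V\}.$$
As $Z$ take either the box
$$[-\nu^{-1/2},\nu^{-1/2}]^\nu\times[1-\varepsilon,1+\varepsilon]\times[-\varepsilon,\varepsilon]$$
or the ellipsoid
$$\{(x,t_1,t_2):\ \|x\|^2+\varepsilon^{-2}((t_1-1)^2+t_2^2)\le1\}.$$
The sample is not on a line, and $Z\cap P=\emptyset$ for small $\kappa$. Both sets contain $(\chi/\sqrt\nu,1,0)$ for every sign vector $\chi$. Every $z=(x,t_1,t_2)\in Z$ has $\|x\|\le1$ and lies within $2\varepsilon$ of $\hat z:=(x,1,0)$.

If $v^\perp$ denotes the component of $v$ orthogonal to $z$, then
$$\frac{\pm\varepsilon v-z}{\|\pm\varepsilon v-z\|}=-\frac z{\|z\|}\pm\frac{\varepsilon v^\perp}{\|z\|}+O(\varepsilon^2).$$
View the square root of the last expression in (3) as a function of an arbitrary family of vectors. It is translation invariant, and it changes by at most $t$ when each vector moves by at most $t$. For a family symmetric about the origin, it equals the largest norm. Therefore
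$$\frac{\sigma(z)^2}{\varepsilon^2}=F(z)+O(\varepsilon)=F(\hat z)+O(\varepsilon),\qquad F(z):=\max_{v\in V}\frac{\|v\|^2\|z\|^2-\langle v,z\rangle^2}{\|z\|^4}.\tag{20}$$

*Recovering an assignment.* Suppose that $\chi$ satisfies the formula. At $z=(\chi/\sqrt\nu,1,0)$ one has $\|z\|^2=2$, and $\langle v,z\rangle\ge2$ for all $v\ne v_0$. Thus $F(z)\le7+\varepsilon/2$.

By (20), any $z\in Z$ with $\sigma(z)\le(1+\varepsilon)\sigma_*$ then satisfies $F(\hat z)\le7+t$, where $0\le t=O(\varepsilon)$. Put $N:=\|\hat z\|^2=1+\|x\|^2\le2$. The vector $v_0$ gives $14/N\le7+t$, whence $N\ge2-t$. Every other $v\in V$ gives
$$\langle v,\hat z\rangle^2\ge N\big(16-N(7+t)\big)\ge(2-2t)^2.$$
Since $\langle v,\hat z\rangle=2+\tilde h-\langle b,x\rangle$ is positive, it follows that $\langle b,x\rangle-\tilde h\le2t$. By (19), the vector $\xi:=pq\,x$ satisfies
$$\|\xi\|^2\ge(1-O(\kappa))\nu,\qquad\langle g,\xi\rangle-h\le O(\kappa)q^2\quad\text{for every inequality.}\tag{21}$$

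Let $\zeta$ be the projection of $\xi$ onto $[-1,1]^\nu$. Fix a block, and let $E$ be the norm of $\xi-\zeta$ on it. If $E>0$, the vector supported on this block with entries
$$g_j:=\operatorname{sign}(\xi_j)\,\big\lceil q|\xi_j-\zeta_j|/E\big\rceil$$
has norm at most $2q$ and satisfies $\langle g,\xi\rangle-\|g\|_1\ge qE$. Hence $E=O(\kappa)q$ by (21). Summing the squares over the blocks gives $\|\xi-\zeta\|=O(\kappa)\sqrt\nu$.

Let $\hat\chi$ be the sign vector of $\xi$, with zero entries assigned $+1$. Then
$$\|\hat\chi-\zeta\|^2\le\nu-\|\zeta\|^2=O(\kappa)\nu,$$
so $\|\hat\chi-\xi\|_1=O(\sqrt\kappa)\nu$. Let $U$ be the set of clauses violated by $\hat\chi$. Applying (21) to the part of $U$ in each group, one gets
$$2|U|=\sum_{C\in U}(-1-\ell_C(\hat\chi))\le\sum_{C\in U}(-1-\ell_C(\xi))+\Delta\|\hat\chi-\xi\|_1\le O(\sqrt\kappa)\,\nu.$$
Fix $\kappa$ so small that $|U|<\gamma\nu/4$. Provided the padding multiplies the number of variables by at most $4$, counting the clauses violated by $\hat\chi$ decides the gap problem.

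*Choice of the parameters.* The instance has size $2^{O(q^2)}\nu^{O(1)}$ and can be built in time of the same form. Let $\nu_0$ be the original number of variables.

For (a), take $q=1$ and $p=\lceil\sqrt{\nu_0}\,\rceil$. The reduction is polynomial, and $\kappa/\sqrt n\le\varepsilon$.

For (b), fix $p$ and take $q=\lceil\sqrt{\nu_0}/p\rceil$, where $\nu_0\ge p^2$. Then $L\le2^{O(\nu_0/p^2)}\nu_0^{O(1)}$, while $1/\varepsilon^2=p^2/\kappa^2$. For any $\alpha>0$, an algorithm as in (b) would solve the gap problem in time $O(2^{\alpha\nu_0})$ once $p$ is large enough. This contradicts Gap-ETH.

Finally, (20) gives $\sigma_*=O(\kappa)$, so $s_*\ge1/2$ for small $\kappa$. Since $(\sin t)/t$ decreases on $(0,\pi/2]$, the inequality $\vartheta(z)\le(1+\varepsilon)\vartheta_*$ implies $\sigma(z)\le(1+\varepsilon)\sigma_*$. This proves the last assertion. □

**Remark 4.2** Convexity of $Z$ alone does not suffice in Theorem 3.4, unless $\mathrm P=\mathrm{NP}$. Brieden [9] proved that, if $\mathrm P\ne\mathrm{NP}$, the maximum Euclidean norm over a polytope $Q$ given by inequalities has no polynomial-time constant-factor approximation.

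Given $Q\ne\{0\}$ in dimension at least two, compute $h:=\max_{x\in Q}\|x\|_\infty$ and a maximizer $x_0$ by linear programming. Take $Z:=Q\times\{h\}$ and $A:=\{\pm\tau he_1,\pm\tau he_2\}$, with $\tau$ a small constant. The expansion leading to (20) shows that $\sigma(z)$ lies between two positive constant multiples of $h/\|z\|$. If $(x,h)$ approximates $\sigma_*$ within a constant factor, the longer of $x$ and $x_0$ therefore approximates the maximum norm over $Q$ within a constant factor.

**Remark 4.3** Under Gap-ETH, Theorems 3.4 and 4.1 determine the order of the exponent for $\sigma$. With Corollary 3.5, they also determine it for aperture angles bounded away from $\pi$. We do not know whether the exponent $1/\varepsilon^4$ is needed for angles close to $\pi$. Polytopes described by an arbitrary list of vertices are not covered by Theorem 3.4.
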